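# Identifying Causal Relations from Temporally Aggregated Time Series with Two Covariance Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

A time series is often recorded only through its averages over blocks of $k$ consecutive steps, and one would like to recover the causal relations that act between single steps. Gong et al. (2017) proved an identifiability theorem for this problem in the first-order vector autoregressive (VAR) model, using the theory of overcomplete independent component analysis (ICA). In this paper, we give a short proof that needs only covariances and the square root of a positive definite matrix. Two sums of autocovariances are unchanged by aggregation, apart from known powers of $k$, and completing a square expresses the causal transition matrix in terms of them. The argument proves the original theorem in full and removes its sign ambiguity. It also applies when the noise is Gaussian or has dependent components.

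## 1 INTRODUCTION

Autoregressive models have long been used to study causal relations among time series (Granger, 1969). Their coefficients describe influences at a particular time scale, and measurements in economics or neuroscience are often taken at a coarser one. Under *subsampling* we see every $k$th state of the process. Under *temporal aggregation* we see the mean of each block of $k$ states. In both cases the autoregressive part of the observed series involves the causal transition matrix $\mathbf{A}$ through $\mathbf{A}^k$, and the difficulty is to select the right $k$th root.

Econometricians have approached this question through second moments; see Mlikota (2026) for an account. Palm & Nijman (1984) found that, for a scalar first-order model with $k=2$, subsampling leaves a sign ambiguity and aggregation does not. Mlikota (2026) conjectured that aggregated scalar autoregressions of any order are identifiable under mild conditions on their roots, and proved this for $k=2$ and for odd $k$ with real roots. For vector models, Anderson et al. (2016) established generic identifiability from mixed-frequency data, in which some coordinates are observed at every step.

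Another line of work exploits non-Gaussian noise. Gong et al. (2015) used it for subsampled data, and Tank et al. (2017) extended their results to structural VAR models. Gong et al. (2017) then treated aggregation, and theirs is the only earlier proof of that result known to us. It first identifies $\mathbf{A}^k$ and regards the residual as a mixture of $(2k-1)n$ independent sources, where $n$ is the dimension. It then invokes the identifiability of overcomplete ICA and the uniqueness theorem of Eriksson & Koivunen (2004), matches the columns of two mixing matrices, and analyzes the remaining signs.

Our aim is to prove their theorem without ICA, column matching, or case analysis. We use the long-run covariance of the process and the total covariance between its future and its past. Both can be read off from the aggregated series by regrouping a sum, and together they give $\mathbf{A}$ in closed form.

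The two sums are classical: they describe the variance of a long partial sum and appear in the analysis of batch means (e.g., Flegal & Jones, 2010). Quadratic matrix equations built from autocovariances have also been used to estimate parameter matrices from non-aggregated data (Voutilainen et al., 2022). What is new, to our knowledge, is that these two sums determine $\mathbf{A}$, so that identifiability from aggregated data follows for every dimension and every $k$.

## 2 EFFECT OF TEMPORAL AGGREGATION ON COVARIANCES

### 2.1 THE MODEL

Let $(\mathbf{x}_t)_{t\in\mathbb{Z}}$ be a stationary process in $\mathbb{R}^n$ satisfying

$$\mathbf{x}_t=\mathbf{A}\mathbf{x}_{t-1}+\mathbf{e}_t, \tag{1}$$

where the $\mathbf{e}_t$ are i.i.d. and each $\mathbf{e}_t$ is independent of $(\mathbf{x}_s)_{s<t}$. We allow the components of $\mathbf{e}_t$ to be dependent. For a known integer $k\ge1$, the observed series is

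$$\tilde{\mathbf{x}}_t=\frac1k\sum_{i=1}^k\mathbf{x}_{(t-1)k+i}. \tag{2}$$

In the terminology of Gong et al. (2017), $(\mathbf{A},\mathbf{e},k)$ is a *representation* of $\tilde{\mathbf{x}}$. Iterating (1) $k$ times and averaging gives the form in which they state the model:

$$\tilde{\mathbf{x}}_t=\mathbf{A}^k\tilde{\mathbf{x}}_{t-1}+\frac1k\sum_{i=1}^k\sum_{l=0}^{k-1}\mathbf{A}^l\mathbf{e}_{(t-1)k+i-l}. \tag{3}$$

We call $\mathbf{A}$ *stable* if its eigenvalues lie in the open unit disk. For the rest of this section, suppose that $\mathbf{A}$ is stable and that $\boldsymbol{\Sigma}=\operatorname{Cov}(\mathbf{e}_t)$ is finite. Then $\mathbf{x}_t=\sum_{j\ge0}\mathbf{A}^j\mathbf{e}_{t-j}$ has a finite covariance matrix $\mathbf{P}$. With $\mathbf{R}(h)=\operatorname{Cov}(\mathbf{x}_{t+h},\mathbf{x}_t)$, equation (1) gives

$$\mathbf{P}=\mathbf{A}\mathbf{P}\mathbf{A}^\top+\boldsymbol{\Sigma},\qquad \mathbf{R}(h)=\mathbf{R}(-h)^\top=\mathbf{A}^h\mathbf{P}\quad(h\ge0). \tag{4}$$

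We write $\tilde{\mathbf{R}}(h)=\operatorname{Cov}(\tilde{\mathbf{x}}_{t+h},\tilde{\mathbf{x}}_t)$ for the observed autocovariances. Stationarity is only a convenience here. Any square-integrable solution of (3) approaches the stationary one geometrically, so its autocovariances converge to $\tilde{\mathbf{R}}(h)$ as $t\to\infty$.

### 2.2 TWO SUMS THAT SURVIVE AGGREGATION

Define

$$\begin{aligned}
\mathbf{W}&=\sum_{s\in\mathbb{Z}}\operatorname{Cov}(\mathbf{x}_s,\mathbf{x}_0)=\sum_{h\in\mathbb{Z}}\mathbf{R}(h),\\
\mathbf{V}&=\sum_{s\ge1}\sum_{t\le0}\operatorname{Cov}(\mathbf{x}_s,\mathbf{x}_t)=\sum_{h\ge1}h\,\mathbf{R}(h).
\end{aligned}\tag{5}$$

These series converge absolutely because $\mathbf{A}^h$ decays geometrically. The following proposition shows that both are observable.

**Proposition 1.** *The aggregated series determines $\mathbf{W}$ and $\mathbf{V}$ through*

$$\mathbf{W}=k\sum_{h\in\mathbb{Z}}\tilde{\mathbf{R}}(h),\qquad \mathbf{V}=k^2\sum_{h\ge1}h\,\tilde{\mathbf{R}}(h). \tag{6}$$

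*Proof.* By stationarity, $k\mathbf{W}=\sum_{s\in\mathbb{Z}}\sum_{t=1}^k\operatorname{Cov}(\mathbf{x}_s,\mathbf{x}_t)$. In this double sum, and in the one defining $\mathbf{V}$, each index ranges over a union of the blocks in (2). Grouping the terms by blocks gives

$$k\mathbf{W}=\sum_{s\in\mathbb{Z}}\operatorname{Cov}(k\tilde{\mathbf{x}}_s,k\tilde{\mathbf{x}}_1),\qquad \mathbf{V}=\sum_{s\ge1}\sum_{t\le0}\operatorname{Cov}(k\tilde{\mathbf{x}}_s,k\tilde{\mathbf{x}}_t),$$

which is (6). □

## 3 IDENTIFIABILITY OF THE CAUSAL TRANSITION MATRIX

Identifiability as the sample size tends to infinity means that two representations producing the same law of $\tilde{\mathbf{x}}$ have the same transition matrix. We first state a result that uses only autocovariances, and then specialize it to the setting of Gong et al. (2017).

### 3.1 IDENTIFIABILITY FROM COVARIANCES

A symmetric positive definite matrix $\mathbf{M}$ has exactly one symmetric positive definite square root, denoted by $\mathbf{M}^{1/2}$ (Horn & Johnson, 2013, Theorem 7.2.6). This is the only result that the proofs cite.

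**Theorem 1.** *Let $\tilde{\mathbf{x}}$ have a representation $(\mathbf{A},\mathbf{e},k)$ in which $\mathbf{A}$ is stable and the noise covariance $\boldsymbol{\Sigma}$ is finite and nonsingular. Let $\mathbf{W}$ and $\mathbf{V}$ be given by (6).*

*(i) The matrix $\mathbf{W}$ is positive definite and, with $\mathbf{U}=\mathbf{W}^{-1/2}\mathbf{V}\mathbf{W}^{-1/2}$,*

$$(\mathbf{I}-\mathbf{A})^{-1}=\mathbf{W}^{1/2}\Big[\mathbf{U}+\tfrac12\mathbf{I}+\big(\mathbf{U}\mathbf{U}^\top+\tfrac14\mathbf{I}\big)^{1/2}\Big]\mathbf{W}^{-1/2}. \tag{7}$$

*(ii) If a representation $(\mathbf{A}',\mathbf{e}',k)$ with stable $\mathbf{A}'$ and finite noise covariance produces the same autocovariances $\tilde{\mathbf{R}}$, then $\mathbf{A}'=\mathbf{A}$.*

The proof is given in the Appendix.

### 3.2 IDENTIFIABILITY UNDER THE ORIGINAL ASSUMPTIONS

Theorem 1 of Gong et al. (2017) is stated under two assumptions, whose labels we keep.

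A1. The matrix $\tilde{\mathbf{R}}(\tau-1)$ exists and is invertible for some $\tau\ge2$.

A2. The matrix $\mathbf{A}$ is stable.

For noise with independent non-Gaussian components, it makes two assertions about any second representation $(\mathbf{A}',\mathbf{e}',k)$. The first is that $\mathbf{A}'-\mathbf{I}=(\mathbf{A}-\mathbf{I})\mathbf{D}$ for a diagonal matrix $\mathbf{D}$ of signs, with $\mathbf{A}'=\mathbf{A}$ when no diagonal entry of $\mathbf{A}$ or $\mathbf{A}'$ exceeds 1. The second is that $\mathbf{A}'=\mathbf{A}$ when every noise component has an asymmetric distribution. Both are contained in the next statement, with $\mathbf{D}=\mathbf{I}$.

**Corollary 1.** *Let $\tilde{\mathbf{x}}$ have a representation $(\mathbf{A},\mathbf{e},k)$ whose noise components are independent and non-Gaussian, and assume A1 and A2. Then every representation $(\mathbf{A}',\mathbf{e}',k)$ of $\tilde{\mathbf{x}}$ has $\mathbf{A}'=\mathbf{A}$.*

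The proof, also in the Appendix, checks the hypotheses of Theorem 1. Non-Gaussianity serves only to exclude constant noise components. The invertibility in A1 serves only to show that $\mathbf{A}'$ is stable, and can be dropped if A2 is imposed on both representations. The further assumption A3 of Gong et al. (2017), on the noise distributions and their characteristic functions, is not needed.

## 4 RECOVERING THE CAUSAL RELATIONS: AN EXAMPLE

Gong et al. (2017) remark that Gaussian noise usually prevents identification. Theorem 1 shows that this obstacle does not arise for aggregated data from a stable model with nonsingular noise covariance. It can arise for subsampled data, and the following example displays the difference.

Take $\mathbf{A}=r\mathbf{Q}$, where $0<r<1$ and $\mathbf{Q}$ is orthogonal with $\mathbf{Q}^k=\mathbf{I}$, and let the noise be standard Gaussian. Put $g=1/(1-r^2)$. Then $\mathbf{P}=g\mathbf{I}$, and the subsampled series has autocovariances $g\,r^{k|h|}\mathbf{I}$. Its law does not depend on $\mathbf{Q}$.

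For the aggregated series, put $\mathbf{C}=(\mathbf{I}-\mathbf{A})^{-1}$. Summing (5) gives $\mathbf{W}=\mathbf{C}\mathbf{C}^\top$ and $\mathbf{V}=g\mathbf{A}\mathbf{C}^2$. These matrices commute with $\mathbf{A}$ and $\mathbf{A}^\top$, so

$$\mathbf{U}=g\mathbf{A}\mathbf{C}(\mathbf{I}-\mathbf{A}^\top)=g\mathbf{C}(\mathbf{A}-r^2\mathbf{I}),\qquad \mathbf{U}\mathbf{U}^\top=g^2r^2\mathbf{I}=(g^2-g)\mathbf{I}.$$

The bracket in (7) is therefore $\mathbf{U}+g\mathbf{I}=g(1-r^2)\mathbf{C}=\mathbf{C}$. Thus the formula returns $\mathbf{A}$, including the factor $\mathbf{Q}$ that subsampling loses.

## 5 CONCLUSION

We have shown that two covariance sums determine the transition matrix of a stable first-order VAR model with nonsingular noise covariance, and that both sums can be computed from aggregated data. This gives an elementary proof of the identifiability theorem of Gong et al. (2017), with weaker assumptions and a stronger conclusion. Formula (7) concerns population covariances. Its finite-sample behavior as an estimator, and the corresponding identifiability question for higher-order models, are left for future work.

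## APPENDIX: PROOFS OF THEOREM 1 AND COROLLARY 1

*Proof of Theorem 1.* Let $\mathbf{C}=(\mathbf{I}-\mathbf{A})^{-1}$ and $\mathbf{G}=\mathbf{C}\mathbf{P}\mathbf{C}^\top$. Since $\mathbf{C}=\sum_{h\ge0}\mathbf{A}^h$ and $\mathbf{C}^2=\sum_{h\ge0}(h+1)\mathbf{A}^h$, equations (4) and (5) give

$$\mathbf{W}=\mathbf{C}\mathbf{P}+\mathbf{P}\mathbf{C}^\top-\mathbf{P},\qquad \mathbf{V}=(\mathbf{C}^2-\mathbf{C})\mathbf{P}. \tag{8}$$

Using $\mathbf{C}-\mathbf{I}=\mathbf{C}\mathbf{A}$ and (4), we can rewrite the first identity as

$$\mathbf{W}=\mathbf{G}-(\mathbf{C}-\mathbf{I})\mathbf{P}(\mathbf{C}-\mathbf{I})^\top=\mathbf{C}\boldsymbol{\Sigma}\mathbf{C}^\top. \tag{9}$$

Hence $\mathbf{G}\succeq\mathbf{W}\succ\mathbf{0}$ in the positive semidefinite order.

The process $\mathbf{W}^{-1/2}\mathbf{x}_t$ satisfies the same hypotheses, with $(\mathbf{A},\mathbf{W},\mathbf{V})$ replaced by $(\mathbf{W}^{-1/2}\mathbf{A}\mathbf{W}^{1/2},\mathbf{I},\mathbf{U})$. It therefore suffices to prove (7) when $\mathbf{W}=\mathbf{I}$. In that case, multiplying the first identity in (8) by $\mathbf{C}$ on the left, and then also by $\mathbf{C}^\top$ on the right, gives

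$$\mathbf{C}=\mathbf{V}+\mathbf{G},\qquad \mathbf{C}\mathbf{C}^\top=\mathbf{C}\mathbf{G}+\mathbf{G}\mathbf{C}^\top-\mathbf{G}.$$

It follows that

$$\mathbf{V}\mathbf{V}^\top=(\mathbf{C}-\mathbf{G})(\mathbf{C}^\top-\mathbf{G})=\mathbf{G}^2-\mathbf{G}=\big(\mathbf{G}-\tfrac12\mathbf{I}\big)^2-\tfrac14\mathbf{I}.$$

Because $\mathbf{G}\succeq\mathbf{I}$, the symmetric matrix $\mathbf{G}-\frac12\mathbf{I}$ is positive definite, so it equals $(\mathbf{V}\mathbf{V}^\top+\frac14\mathbf{I})^{1/2}$. Substituting into $\mathbf{C}=\mathbf{V}+\mathbf{G}$ proves (i).

For (ii), the second representation has the same $\mathbf{W}$ and $\mathbf{V}$ by Proposition 1. Identity (9) holds for it as well, so its noise covariance is nonsingular. Applying (i) to both representations gives $\mathbf{A}'=\mathbf{A}$. □

*Proof of Corollary 1.* By A1, $\tilde{\mathbf{x}}_t$ has finite second moments. By (1) and (2), $k\tilde{\mathbf{x}}_1$ is the sum of $\mathbf{e}_k$ and a vector independent of $\mathbf{e}_k$. Fubini's theorem then gives $\mathbb{E}\|\mathbf{e}_k+\mathbf{y}\|^2<\infty$ for some fixed $\mathbf{y}$, so $\boldsymbol{\Sigma}$ is finite. The same argument applies to $\mathbf{e}'$.

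The components of $\mathbf{e}_t$ are independent, and none is constant, since a constant is a degenerate Gaussian variable. Thus $\boldsymbol{\Sigma}$ is diagonal with positive diagonal entries.

Finally, take $\tau$ as in A1. Each noise term in (3) has time index greater than $(t-2)k$ and is therefore independent of $\tilde{\mathbf{x}}_{t-\tau}$. Taking covariances with $\tilde{\mathbf{x}}_{t-\tau}$ in both representations yields

$$\mathbf{A}^k\tilde{\mathbf{R}}(\tau-1)=\tilde{\mathbf{R}}(\tau)=(\mathbf{A}')^k\tilde{\mathbf{R}}(\tau-1).$$

Hence $(\mathbf{A}')^k=\mathbf{A}^k$, and $\mathbf{A}'$ is stable by A2. Theorem 1(ii) now gives $\mathbf{A}'=\mathbf{A}$. □

## References

Anderson, B. D. O., Deistler, M., Felsenstein, E., Funovits, B., Koelbl, L., and Zamani, M. Multivariate AR systems and mixed frequency data: G-identifiability and estimation. *Econometric Theory*, 32(4):793–826, 2016.

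Eriksson, J. and Koivunen, V. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 11(7):601–604, 2004.

Flegal, J. M. and Jones, G. L. Batch means and spectral variance estimators in Markov chain Monte Carlo. *Annals of Statistics*, 38(2):1034–1070, 2010.

Gong, M., Zhang, K., Schölkopf, B., Tao, D., and Geiger, P. Discovering temporal causal relations from subsampled data. In *ICML*, pp. 1898–1906, 2015.

Gong, M., Zhang, K., Schölkopf, B., Glymour, C., and Tao, D. Causal discovery from temporally aggregated time series. In *UAI*, 2017.

Granger, C. W. J. Investigating causal relations by econometric models and cross-spectral methods. *Econometrica*, 37(3):424–438, 1969.

Horn, R. A. and Johnson, C. R. *Matrix Analysis*. Cambridge University Press, 2nd edition, 2013.

Mlikota, M. Parameter identification and inference in discretely sampled or temporally aggregated autoregressions. *arXiv preprint arXiv:2608.13224*, version of September 10, 2026.

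Palm, F. C. and Nijman, T. E. Missing observations in the dynamic regression model. *Econometrica*, 52(6):1415–1435, 1984.

Tank, A., Fox, E. B., and Shojaie, A. Identifiability and estimation of structural vector autoregressive models for subsampled and mixed frequency time series. *arXiv preprint arXiv:1704.02519*, 2017.

Voutilainen, M., Viitasaari, L., Ilmonen, P., Torres, S., and Tudor, C. Vector-valued generalized Ornstein–Uhlenbeck processes: Properties and parameter estimation. *Scandinavian Journal of Statistics*, 49(3):992–1022, 2022.
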